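\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algpseudocode}
\newtheoremstyle{caps}{}{}{\itshape}{}{\scshape}{}{.5em}{}
\theoremstyle{caps}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand\E{\mathbb{E}}
\newcommand\cA{\mathcal{A}}
\newcommand\cC{\mathcal{C}}
\newcommand\cE{\mathcal{E}}
\newcommand\cH{\mathcal{H}}
\newcommand\cK{\mathcal{K}}
\newcommand\cM{\mathcal{M}}
\newcommand\cU{\mathcal{U}}
\newcommand\cW{\mathcal{W}}
\newcommand\bX{\bm{X}}
\newcommand\bone{\mathbf{1}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\bf From Detecting to Correcting a Machine Learning Ranking of
Treatment Effects in Randomized Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A machine learning (ML) score for treatment effects is often judged by
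sorting experimental units into $K$ groups and testing whether the group
average effects increase with the score. A rejection says that the ranking
is wrong, but not how to improve it. We determine how much more data the
second task can require. Suppose that some test, of any form, detects a set
of misrankings with $n$ units. We show that $O(n\min\{K^{1/2},n^{1/5}\})$
units suffice to find a correction and certify it on held-out data. This
bound is optimal up to a logarithm among all procedures, whether or not
they split the sample. For a continuous ranking the exponent is therefore
$6/5$, with no smoothness assumption. The proof turns an arbitrary test of
a convex hypothesis into a learning algorithm. We then determine the
large-sample price of correction, up to logarithms, for every partial order
on the groups, and show that the exponent is $2p/(p+1)$ for a ranking by
$p\ge2$ continuous scores.

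\bigskip
\noindent{\bf Key Words:} causal heterogeneity, order-restricted inference,
rank consistency, sample complexity, sample splitting
\end{abstract}

\section{Introduction}

Treatments are increasingly prioritized by machine learning (ML) scores,
and randomized experiments are used to check these scores. A common check
sorts units into $K$ groups by score and estimates the sorted group average
treatment effects (GATES) $\tau_1,\ldots,\tau_K$. \citet{imai25} propose a
test of the rank-consistency hypothesis $\tau_1\le\cdots\le\tau_K$ that does
not require the score to be accurate. A researcher who rejects this
hypothesis will next want to know who has been ranked too low and who too
high. A test need not reveal this. It may pool faint evidence from many
comparisons without determining the sign of any of them.

In this paper, we ask how far apart the two tasks can be. We say that a
procedure \emph{corrects} the ranking if it names two weighted groups and
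certifies that the one with lower scores has the larger average effect. For
finite $K$, this is the same as certifying that a specified randomized
reordering of the groups improves the Qini coefficient. Let $N(n)$ be the
number of units needed, in the worst case, to correct a set of misrankings
that some test can detect with $n$ units. Our main result is
\[
c\,\frac{n\sqrt{\kappa}}{\log\kappa}\ \le\ N(n)\ \le\ C\,n\sqrt{\kappa},
\qquad \kappa=\min\{K,n^{2/5}\},
\]
for universal constants $c$ and $C$. The upper bound holds for every test
and every set of alternatives, and a single sample split attains it. The
lower bound holds for every procedure, so neither cross-fitting nor
simultaneous inference avoids it. By comparison, estimating all the GATES
as accurately as the test may require takes order $nK$ units, which gives
no bound for a continuous ranking.

The upper bound follows from a general construction. It converts any test
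of a convex hypothesis into an algorithm that learns a linear inequality
which the hypothesis implies and the population violates. Its cost depends
on the complexity of the null hypothesis alone, and is never more than
order $n^2$. The true effect function may be far too irregular to estimate.

We then generalize beyond a single ordering. For an arbitrary partial order
on $K$ groups, the large-sample ratio $N(n)/n$ equals, up to logarithms, the
smallest $r$ such that deleting at most $r$ groups leaves at most $r^2$
groups involved in any comparison. For the componentwise order of $p\ge2$
continuous scores, $N(n)$ equals $n^{2p/(p+1)}$ up to logarithms.

\paragraph{Related Literature.}
\citet{cher25} introduce the GATES. \citet{imai25} develop inference for
them in Neyman's framework and formulate the rank-consistency hypothesis,
while \citet{yadl21} study rank-weighted summaries such as the Qini
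coefficient. Much subsequent work concerns valid inference from several
sample splits \citep{wage24,fava25,fava26}. We hold the score fixed and ask
what can be learned about its errors by any method.

A second literature tests monotonicity and other convex hypotheses.
\citet{dumb01}, \citet{bara05} and \citet{chet19} obtain power guarantees
over smoothness classes, and \citet{blan18} study minimax Euclidean
separation from convex sets. \citet{dumb01} and \citet{zhao26} also make
simultaneous statements about where a function increases or decreases. We
compare testing with locating uniformly over all sets of alternatives,
without a smoothness or separation condition.

The closest work relates testing to learning. \citet{gerb23} show that tests
based on a trained classifier are minimax optimal, or nearly so, for
equality hypotheses in several specific models. \citet{gerb24} observe a
quadratic relation between the sample sizes for goodness-of-fit testing and
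for estimation in such models. Using the hybrid argument of \citet{yao82},
\citet{vadh17} and \citet{koth18} convert any $n$-sample test of the
hypothesis that labels are pure noise into a predictor with correlation of
order $1/n$. We need a single contrast that separates the population from
all members of a composite hypothesis, and we obtain one with standardized
margin of order $n^{-1/2}$. To our knowledge, no published result determines
the cost of doing so for rank consistency.

Finally, several of our tools are standard. The conditional rejection
probability of a test goes back to \citet{lan82}, and \citet{koni25} use it
to build sequential tests. Our update rule is the dual averaging of
\citet{nest09}. Repeatedly updating a simulated distribution against a
distinguisher is an idea found in \citet{trev09}. The square-root advantage
of quadratic statistics, which drives our lower bounds, is classical for
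point null hypotheses \citep{ings03}.

\section{The Proposed Methodology}

We first define detection and correction. We then give the general
construction and apply it to rank consistency. Throughout, $c$ and $C$ are
positive universal constants whose values may change between appearances.

\subsection{Setup}

Unit $i$ has covariates $\bX_i$, potential outcomes $Y_i(1)$ and $Y_i(0)$,
treatment $T_i$, and observed outcome $Y_i=Y_i(T_i)$. An ML algorithm trained
on other data supplies a scoring rule $s$. Let $F$ be the distribution
function of $s(\bX_i)$, made continuous by breaking ties at random. The
position of unit $i$ is its group $U_i=\lceil KF(s(\bX_i))\rceil$ in
$\cU=\{1,\ldots,K\}$. We also allow $K=\infty$, which means that
$U_i=F(s(\bX_i))$ and $\cU=(0,1]$. The effect function is
\[
\tau(u)\ =\ \E(Y_i(1)-Y_i(0)\mid U_i=u).
\]
For finite $K$, its values $\tau_k=\tau(k)$ are the GATES.

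\begin{assumption}[Sampling and Randomization]\label{asm:design}
The vectors $(Y_i(1),Y_i(0),\bX_i)$ are i.i.d., with outcomes in $[0,1]$.
Treatments are assigned by independent fair coins.
\end{assumption}
\begin{assumption}[Known Cutoffs]\label{asm:known}
The position $U_i$ is observed and has the uniform distribution $\mu$ on
$\cU$.
\end{assumption}
\begin{assumption}[Moderate Effects]\label{asm:moderate}
The effect function lies in $\Theta=\{f\in L_2(\mu):|f|\le1/2\}$.
\end{assumption}

Assumption~\ref{asm:known} holds when $F$ can be computed from the covariates
of the target population. Assumption~\ref{asm:moderate} limits average
effects to half the range of the outcome. A guarantee ``at $\tau$'' must
hold for every population with effect function $\tau$.

This convention allows a simple form for the data. Draw $D_i\in\{-1,1\}$ with
conditional mean $(2T_i-1)(2Y_i-1)$. Then $\E(D_i\mid U_i)=\tau(U_i)$, and we
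write $P_\tau$ for the law of $Z_i=(U_i,D_i)$. Conversely, given
$Z_i\sim P_\tau$, draw $\bX_i$ from any fixed admissible conditional law
given $U_i$, draw a fair coin $T_i$, and put $Y_i=\{1+(2T_i-1)D_i\}/2$. The
result is an experiment on a population with effect function $\tau$. A
procedure for either form of data therefore yields one for the other with
the same guarantees, and we work with the $Z_i$ from now on.

\subsection{Detection and Correction}

Let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L_2(\mu)$, and let $\cC$ be
the closed convex cone of nondecreasing functions. Rank consistency is the
hypothesis $\tau\in\cC$. It fails exactly when $\ip{w}{\tau}>0$ for some
contrast in
\[
\cW\ =\ \{w\in L_2(\mu):\ip{w}{f}\le0\text{ for all }f\in\cC\}.
\]
The positive and negative parts of a nonzero $w\in\cW$ define two disjoint
weighted groups of equal mass. The first has stochastically lower scores,
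and $\ip{w}{\tau}>0$ says that it has the larger average effect.

For finite $K$, such a contrast amounts to a better ranking. The Qini
coefficient of an ordering $\pi$ of the groups is an increasing affine
function of $\sum_k\pi(k)\tau_k$. For any random $\pi$, the vector
$w_k=\E\pi(k)-k$ lies in $\cW$ by the rearrangement inequality, and $\pi$
improves the expected coefficient exactly when $\ip{w}{\tau}>0$. Conversely,
every nonzero $w\in\cW$ arises in this way up to scale: swap groups $k$ and
$k+1$, with $k$ drawn with probability proportional to $\sum_{j\le k}w_j$.

A set $\cA\subset\Theta$ is \emph{detectable with $n$ units} if some test
based on $n$ units rejects with probability at most $0.05$ at every
$\tau\in\cC\cap\Theta$, and at least $0.8$ at every $\tau\in\cA$. A
\emph{correction procedure} either abstains or reports some $w\in\cW$. It is
\emph{valid} if
\[
\Pr\nolimits_\tau(\text{it reports a }w\text{ with }\ip{w}{\tau}\le0)\ \le\ 0.05
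\qquad\text{for all }\tau\in\Theta.
\]
The set $\cA$ is \emph{correctable with $N$ units} if some valid procedure
based on $N$ units reports a $w$ with $\ip{w}{\tau}>0$ with probability at
least $0.8$ at every $\tau\in\cA$. Tests and procedures may be randomized and
may depend on $\cA$. Our quantity of interest is
\[
N(n)\ =\ \sup_{\cA\text{ detectable with }n\text{ units}}\
\inf\{N:\cA\text{ is correctable with }N\text{ units}\}.
\]

Sample splitting gives valid procedures. If $w$ is learned from training
data and $\hat\theta(w)=m^{-1}\sum_iw(U_i)D_i$ is computed from $m$ new units,
Chebyshev's inequality gives
\begin{equation}\label{eq:valid}
\Pr\left(|\hat\theta(w)-\ip{w}{\tau}|>5\|w\|/\sqrt m\ \middle|\ w\right)\ \le\ 0.04 .
\end{equation}
Reporting $w$ when $\hat\theta(w)>5\|w\|/\sqrt m$ is thus valid for any
learning algorithm. It succeeds with probability at least $0.96$ if the
\emph{margin} $\ip{w}{\tau}/\|w\|$ exceeds $10/\sqrt m$. It remains to learn
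a contrast with a large margin.

\subsection{Turning a Test into a Learning Algorithm}

Let $\cH\subset\Theta$ be any nonempty closed convex set, with projection
$\Pi_\cH$. Suppose that for each $h\in\cH$ we have a test
$\phi_h(z_1,\ldots,z_n;\omega)\in[0,1]$, jointly measurable in $h$ and its
arguments. Here $\omega$ is auxiliary randomness that is independent of the
data. The leading case is a single test of the whole of $\cH$.

Fix $h$, a batch $Z_1,\ldots,Z_n$, and a new draw of $\omega$. Complete the
first $t$ observations with data simulated under $h$, and define
\begin{gather*}
M_t(z_1,\ldots,z_t)=\int\phi_h(z_1,\ldots,z_n;\omega)\prod_{j>t}dP_h(z_j),
\qquad M_t=M_t(Z_1,\ldots,Z_t),\\
\Delta_t(z)=M_t(Z_1,\ldots,Z_{t-1},z)-M_{t-1},\qquad
g_t(u)=\frac{\Delta_t(u,1)-\Delta_t(u,-1)}{2}.
\end{gather*}
The function $g_t$ measures how a favorable result at position $u$ would
move the test toward rejection. With $v_t=\int\Delta_t^2\,dP_0$, we summarize
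the batch by
\begin{equation}\label{eq:G}
G\ =\ \sum_{t=1}^n 2I_t(1-M_{t-1})\,g_t,\qquad
I_t=\bone\Big\{\sum_{j<t}v_j<2\Big\}.
\end{equation}
On average, $G$ separates $\tau$ from the single null value $h$.
Algorithm~\ref{alg:main} lets $h$ respond to these directions, and returns
the part of their sum that the null hypothesis cannot absorb.

\begin{algorithm}[ht]
\textbf{Input}: Hypothesis $\cH$, tests $\phi_h$, starting value
$\hat h\in\cH$, $R$ batches of $n$ units\\
\textbf{Output}: Contrast $w$
\begin{algorithmic}[1]
\State $y_0\gets\hat h$
\For{$r=1,\ldots,R$}
\State $h_r\gets\Pi_\cH\,y_{r-1}$
\State Compute $G_r$ from batch $r$ by Equation~\eqref{eq:G}, with $h=h_r$
\State $y_r\gets y_{r-1}+G_r/(24n)$
\EndFor
\State \textbf{return} $w=y_R-\Pi_\cH\,y_R$
\end{algorithmic}
\caption{Learning a Violated Inequality from a Test}\label{alg:main}
\end{algorithm}

The number of batches needed depends on the excess risk of the starting
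value,
\[
\cE(\hat h)\ =\ \|\tau-\hat h\|^2-\min_{h\in\cH}\|\tau-h\|^2 .
\]
Let $\bar f$ denote the truncation of a function $f$ to $[-1/2,1/2]$.

\begin{theorem}[From Any Test to a Violated Inequality]\label{thm:reduce}
Under Assumptions~\ref{asm:design}--\ref{asm:moderate}, suppose that each
$\phi_h$ rejects with probability at most $0.1$ at $h$ and at least $0.8$ at
$\tau$. Let $R\ge\max\{160000,\,96\,n\,\cE(\hat h)\}$.
\begin{enumerate}
\item[(a)] With probability at least $0.975$, Algorithm~\ref{alg:main}
returns a $w\ne0$ such that
\[
\ip{w}{\tau}-\sup_{h\in\cH}\ip{w}{h}\ \ge\ \frac{\|w\|}{28\sqrt n}.
\]
\item[(b)] Suppose that $\cH=\cK\cap\Theta$, where $\cK$ is a closed convex
cone that contains $\bar f$ and $f-\bar f$ whenever it contains $f$. Then (a)
also holds for $w=y_R-\Pi_\cK\,y_R$, and this contrast satisfies
$\ip{w}{f}\le0$ for all $f\in\cK$.
\end{enumerate}
\end{theorem}
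Supplementary Appendix~\ref{app:reduce} contains the proof. The cone $\cC$
meets the condition in (b), because $\bar f$ and $f-\bar f$ are nondecreasing
transformations of $f$. The contrast is then the residual of an isotonic
regression, and Equation~\eqref{eq:valid} certifies it with $O(n)$ new units.

Since $\cE(\hat h)\le1$, order $n^2$ units suffice for every convex
hypothesis. A good starting value reduces this cost. If $N_0$ units give
$\cE(\hat h)\le e(N_0)$ with probability at least $0.975$, then
\begin{equation}\label{eq:budget}
N(n)\ \le\ N_0+Cn+Cn^2e(N_0).
\end{equation}
Indeed, the three stages fail with total probability at most
$0.025+0.025+0.04=0.09$. The starting value needs only to approximate the
projection of $\tau$ on $\cH$, which is why the complexity of $\tau$ plays no
role.

\subsection{The Price of Correcting a Ranking}

Isotonic regression has excess risk of order $\min\{K/N_0,N_0^{-2/3}\}$. The
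next theorem shows that the resulting bound in Equation~\eqref{eq:budget} is
optimal up to a logarithm.

\begin{theorem}[Price of Correction for Rank Consistency]\label{thm:chain}
Let $2\le K\le\infty$ and $\kappa=\min\{K,n^{2/5}\}$. Under
Assumptions~\ref{asm:design}--\ref{asm:moderate}, for all $n\ge C$,
\[
c\,\frac{n\sqrt\kappa}{\log\kappa}\ \le\ N(n)\ \le\ C\,n\sqrt\kappa .
\]
A single sample split with $O(n)$ evaluation units attains the upper bound.
In particular, $N(n)=n^{6/5+o(1)}$ for a continuous ranking.
\end{theorem}
The proof appears in Supplementary Appendix~\ref{app:chain}. The lower bound
uses a score that is right about the overall trend but makes many small
local errors. Under rank consistency, the product of any two increments of
$\tau$ is nonnegative. Suppose that many pairs of increments equal either
$(3a,-a)$ or $(-a,3a)$. Every product is negative, and their sum can be
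distinguished from zero long before any pair can be resolved. Until some
pair is partly resolved, the best guess of every increment is positive.

The theorem also limits the power of familiar tests. Suppose a test rejects
only when simultaneous $95\%$ lower confidence bounds show that
$\ip{w}{\tau}>0$ for some $w\in\cW$. Reporting that $w$ is a valid correction
procedure. Bonferroni comparisons have this form. In a Gaussian model, so
does the chi-bar-squared likelihood ratio test that underlies the proposal
of \citet{imai25}. By Theorem~\ref{thm:chain}, every test of this form needs
order $\sqrt\kappa/\log\kappa$ times as many units as the best test on some
set of alternatives. On no set does the best test of this form lose more
than order $\sqrt\kappa$.

\section{Generalization to Partial Orders}

Researchers may assert only some comparisons among groups, or may rank
units by several scores at once. We now equip $\cU$ with a partial order
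$\preceq$ and let $\cC$ be the cone of functions with $f(u)\le f(u')$ whenever
$u\preceq u'$. The definitions of $\cW$ and $N(n)$ are unchanged, and
Equation~\eqref{eq:budget} continues to hold.

\subsection{Arbitrary Comparisons among Groups}

Let $\cU=\{1,\ldots,K\}$. The comparability graph joins distinct groups $j$
and $k$ if $j\prec k$ or $k\prec j$. Define $\rho$ as the smallest integer
$r\ge1$ for which one can delete at most $r$ vertices from this graph and
leave at most $r^2$ vertices that are not isolated.

\begin{theorem}[Price of Correction for Every Partial Order]\label{thm:poset}
Under Assumptions~\ref{asm:design}--\ref{asm:moderate}, for every partial
order on $K$ groups with at least one strict comparison and all $n\ge CK^3$,
\[
c\,\frac{n\rho}{(\log K)^{3/2}}\ \le\ N(n)\ \le\ C\,n\rho\log K .
\]
\end{theorem}
See Supplementary Appendix~\ref{app:poset} for the proof. A total order has
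$\rho\asymp\sqrt K$. If all comparisons involve one reference group, then
$\rho=1$ and correction is almost free. If there are $k$ reference groups,
each compared with its own $M$ other groups, then
$\rho\asymp\min\{k,\sqrt{kM}\}$. The first two examples can both be stated
with $K-1$ inequalities on $K$ parameters, so neither count determines the
price.

\subsection{Several Scoring Rules}

Let $U_i\in(0,1]^p$ collect the percentiles of $p$ scores, ordered
componentwise. Assumption~\ref{asm:known} now requires the scores to be
independent. The null hypothesis states that a unit ranked higher by every
score has at least as large an average effect.

\begin{theorem}[Price of Correction with Several Scores]\label{thm:multi}
Under Assumptions~\ref{asm:design}--\ref{asm:moderate}, for each $p\ge2$ there
are constants $c_p,C_p>0$ such that, for all $n\ge C_p$,
\[
c_p\,\frac{n^{2p/(p+1)}}{(\log n)^3}\ \le\ N(n)\ \le\ C_p\,n^{2p/(p+1)}\log n .
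\]
\end{theorem}
We prove this in Supplementary Appendix~\ref{app:multi}. The exponents for
one, two and three scores are $6/5$, $4/3$ and $3/2$. They tend to two, so
the exponent in the general quadratic bound cannot be lowered.

\section{Concluding Remarks}

An experiment can show that an ML ranking is wrong while being too small to
certify any particular change to it. We have determined how large this gap
can be. For the usual handful of groups it is a constant factor. It grows
as the square root of the number of groups, up to a logarithm, until it
reaches about $n^{1/5}$. In the worst case, training on one sample and
evaluating one contrast of GATES on another is nearly optimal.

Some questions remain. Our upper and lower bounds differ by logarithms, and
we treat the distribution of the score as known. The constants have not
been optimized. Algorithm~\ref{alg:main} also uses exact conditional
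expectations, so our results concern sample size and not computing time.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}\LARGE\bf Supplementary Appendix\end{center}

For $f\in\Theta$, the density of $P_f$ with respect to $P_0$ at $(u,d)$ is
$1+f(u)d\in[1/2,3/2]$. Bounding the Kullback--Leibler divergence by the
$\chi^2$ divergence and using Pinsker's inequality gives, for $f,g\in\Theta$,
\begin{equation}\label{eq:tv}
\mathrm{KL}(P_f,P_g)\le\tfrac43\|f-g\|^2,\qquad
\mathrm{TV}(P_f^N,P_g^N)\le\sqrt N\,\|f-g\|.
\end{equation}

\section{Proof of Theorem~\ref{thm:reduce}}\label{app:reduce}

We begin with a single batch.

\begin{lemma}\label{lem:batch}
The function $G$ in Equation~\eqref{eq:G} always satisfies $\|G\|^2\le12n$.
Under the conditions of Theorem~\ref{thm:reduce}, $\ip{G}{\tau-h}\ge\Gamma$
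for a random variable $\Gamma$ with $\E\Gamma\ge0.6$ and $\E\Gamma^2\le40$.
\end{lemma}
\begin{proof}
We have $\|g_t\|^2\le v_t\le1$, and so $\sum_tI_tv_t\le3$. Hence
$\|G\|\le2\sum_tI_t\sqrt{v_t}\le2\sqrt{3n}$.

The quantities $\Delta_t$, $g_t$, $v_t$ and $I_t$ are determined by $\omega$
and $Z_1,\ldots,Z_{t-1}$. Since $\int\Delta_t\,dP_h=0$, the form of the
densities gives
\[
\int\Delta_t\,dP_\tau=\ip{g_t}{\tau-h},\qquad
q_t:=\int\Delta_t^2\,dP_\tau\in[v_t/2,\,3v_t/2].
\]
Let $\psi(x)=2x-x^2$. On $[0,1]$, this function is $2$-Lipschitz and
satisfies $x\le\psi(x)\le2x$. Moreover,
\[
\psi(M_t)-\psi(M_{t-1})=2(1-M_{t-1})\Delta_t(Z_t)-\Delta_t(Z_t)^2 .
\]
Given the past, this increment has mean $2(1-M_{t-1})\ip{g_t}{\tau-h}-q_t$
and variance at most $4q_t$. Let $t^*$ be the last $t\le n$ with $I_t=1$.
Summing over $t\le t^*$ yields
\[
\ip{G}{\tau-h}=\psi(M_{t^*})+\sum_tI_tq_t-\psi(M_0)-\zeta,
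\]
where $\zeta$ is a sum of martingale differences with
$\E\zeta^2\le4\cdot\frac32\cdot3=18$.

If $t^*<n$, then $\sum_tI_tv_t\ge2$, so $\sum_tI_tq_t\ge1\ge M_n$. If $t^*=n$,
then $\psi(M_{t^*})\ge M_n$. In both cases,
$\ip{G}{\tau-h}\ge\Gamma:=M_n-2M_0-\zeta$. Here $\E M_n\ge0.8$ is the
rejection probability at $\tau$, and $\E M_0\le0.1$ is the rejection
probability at $h$. Finally, $\E\Gamma^2\le(2+\sqrt{18})^2\le40$.
\end{proof}

Apply the lemma to each batch, conditionally on the earlier ones. By
Chebyshev's inequality for martingales, the event
\begin{equation}\label{eq:gain}
\sum_{r=1}^R\ip{G_r}{\tau-h_r}\ \ge\ R/2
\end{equation}
fails with probability at most $40R/(0.1R)^2\le0.025$. The rest of the
argument is deterministic.

Write $\Pi=\Pi_\cH$ and $\Phi(y)=\max_{h\in\cH}\{\ip{y}{h}-\|h\|^2/2\}$. The
maximum is attained at $\Pi y$. By strong concavity,
$\ip{y}{h}-\|h\|^2/2\le\Phi(y)-\|h-\Pi y\|^2/2$ for all $h\in\cH$. Adding
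$\ip{g}{h}$ and maximizing over $h$ gives
$\Phi(y+g)\le\Phi(y)+\ip{g}{\Pi y}+\|g\|^2/2$. Therefore
\[
\Psi(y):=\ip{y}{\tau}-\Phi(y)-\tfrac12\|\tau\|^2
=\ip{y-\Pi y}{\tau-\Pi y}-\tfrac12\|\tau-\Pi y\|^2
\]
satisfies $\Psi(y+g)\ge\Psi(y)+\ip{g}{\tau-\Pi y}-\|g\|^2/2$.

Let $\eta=1/(24n)$. Then $\|\eta G_r\|^2/2\le\eta/4$, and
$\Psi(y_0)=-\|\tau-\hat h\|^2/2$. On the event in Equation~\eqref{eq:gain},
summing over $r$ gives $\Psi(y_R)\ge\Psi(y_0)+\eta R/4$. Since
$\Pi y_R\in\cH$ and $\cE(\hat h)\le\eta R/4$, we obtain
\begin{equation}\label{eq:margin}
\ip{y_R-\Pi y_R}{\tau-\Pi y_R}\ \ge\ \frac{\eta R}{4}-\frac{\cE(\hat h)}2\ \ge\
\frac{\eta R}{8},\qquad \|y_R-\hat h\|\le\eta R\sqrt{12n}.
\end{equation}
For $w=y_R-\Pi y_R$, the projection property gives
$\sup_{h\in\cH}\ip{w}{h}=\ip{w}{\Pi y_R}$ and $\|w\|\le\|y_R-\hat h\|$. Part (a)
follows because $8\sqrt{12}<28$.

For part (b), let $f=\Pi_\cK\,y_R$ and $w=y_R-f$. As $\cK$ is a closed convex
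cone, $\ip{w}{\cdot}\le0$ on $\cK$ and $\ip{w}{f}=0$. Both $\bar f$ and
$f-\bar f$ lie in $\cK$, which forces $\ip{w}{\bar f}=0$. For every
$g\in\Theta$, we have $(f-\bar f)(g-\bar f)\le0$ pointwise, and hence
\[
\ip{y_R-\bar f}{g-\bar f}=\ip{w}{g}+\ip{f-\bar f}{g-\bar f}\le\ip{w}{g}.
\]
Taking $g\in\cH$ shows that $\bar f=\Pi y_R$. Taking $g=\tau$ and using
Equation~\eqref{eq:margin} shows that $\ip{w}{\tau}\ge\eta R/8$. Finally,
$\|w\|\le\|y_R-\hat h\|$ because $\hat h\in\cK$. \qed

\section{Lemmas for Theorems~\ref{thm:chain}--\ref{thm:multi}}

\subsection{The Starting Value}

The following rates are standard; see \citet{dudl99} for upper sets and
\citet{han19} for multivariate isotonic regression. We include a proof
because $\tau$ need not lie in $\cH$.

\begin{lemma}\label{lem:start}
From $N\ge3$ units one can compute $\hat h\in\cH$ such that, at every
$\tau\in\Theta$, $\cE(\hat h)\le e(N)$ with probability at least $0.975$,
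where
\begin{enumerate}
\item[(i)] $e(N)=Cd/N$ if $\cH$ lies in a linear space of dimension $d\ge1$;
\item[(ii)] $e(N)=CN^{-2/3}$ if $\cH=\cC\cap\Theta$ for a single score;
\item[(iii)] $e(N)=C_pN^{-1/p}\log N$ if $\cH=\cC\cap\Theta$ for $p\ge2$ scores.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\hat h$ maximize $2N^{-1}\sum_iD_ih(U_i)-\|h\|^2$ over $\cH$ to within
$1/N$, using monotone versions in (ii) and (iii). Put $h^*=\Pi_\cH\tau$ and
\[
\nu(f)=\frac1N\sum_iD_if(U_i)-\ip{f}{\tau},\qquad
V=\sup\{\nu(h-h^*):h\in\cH,\ \|h-h^*\|\le\delta\}.
\]
With $\cE=\cE(\hat h)$, we have
$\|\hat h-h^*\|^2\le\cE\le2\nu(\hat h-h^*)+1/N$. Convexity gives
$\nu(\hat h-h^*)\le V(1+\sqrt\cE/\delta)$, and so
$\cE\le4V+4V^2/\delta^2+2/N$. By Markov's inequality, it suffices to show
that $\E V$ is at most a constant multiple of $\delta^2$ when $\delta^2$ is the
stated rate.

In case (i), expansion in an orthonormal basis gives
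$\E V\le\delta\sqrt{d/N}$.

In case (ii), we use Theorem~2.7.5 and Lemma~3.4.2 of \citet{vaar96}. The
first bounds the $L_2$ bracketing entropy $H(\epsilon)$ of monotone functions
with values in an interval of length one by $C/\epsilon$, under any
probability measure. Multiplication by $D_i$ preserves the sizes of
brackets. The second states that, for functions bounded by one with $L_2$
norm at most $\delta$, the expected supremum of the centered sample mean is
at most $CN^{-1/2}J\{1+J/(\delta^2\sqrt N)\}$, where
$J=\int_0^\delta\sqrt{1+H(\epsilon)}\,d\epsilon$. Here $J\le C\sqrt\delta$, so
$\delta=N^{-1/3}$ gives $\E V\le C\delta^2$.

In case (iii), integration over level sets gives
$V\le2\sup_A|\nu(\bone_A)|$, where $A$ ranges over upper sets. Divide
$(0,1]^p$ into $k^p$ half-open cubes. Let $A_k$ be the union of the cubes
contained in $A$, and $A^k$ the union of those that meet $A$. Each is an upper
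set of the grid. There are at most $4^{k^{p-1}}$ such sets, because each of
the $k^{p-2}$ two-dimensional slices has at most $4^k$ upper sets. Each of the
at most $pk^{p-1}$ diagonals in direction $(1,\ldots,1)$ contains at most one
cube of $A^k\setminus A_k$. Thus $\mu(A^k\setminus A_k)\le p/k$.

Let $k^*$ be the largest power of two not exceeding $N^{1/p}$. Partition $A$
into $A_1$, the sets $A_{2k}\setminus A_k$ for $k=1,2,4,\ldots,k^*/2$, and
$A\setminus A_{k^*}$. By Bernstein's inequality and a union bound, the
expected supremum at scale $k$ is at most
\[
C_p\left(\sqrt{k^{p-2}/N}+k^{p-1}/N\right)\ \le\ 2C_pN^{-1/p}.
\]
For the last set, $|\nu|$ is at most the sum of the empirical and true masses
of $A^{k^*}\setminus A_{k^*}$. Its expected supremum is at most $2p/k^*$ plus
the same bound. Summing over the $O(\log N)$ scales completes the proof.
\end{proof}

\subsection{Alternatives That Are Detectable but Not Correctable}

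\begin{lemma}\label{lem:trivial}
If $\cW$ contains a $w$ with $|w|\le1$ and $n\|w\|^2\ge484$, then $N(n)\ge cn$.
\end{lemma}
\begin{proof}
The function $\tau=11w/(\|w\|\sqrt n)$ lies in $\Theta$, and $\{\tau\}$ is
detectable with $n$ units by Equation~\eqref{eq:valid}. A procedure that
corrects it reports with probability at least $0.8$ at $\tau$ and at most
$0.05$ at the zero function. Equation~\eqref{eq:tv} then gives
$0.75\le11\sqrt{N/n}$.
\end{proof}

All our other lower bounds use one construction. A \emph{frame of order $q$}
consists of a bounded function $b$ and, for $\ell=1,\ldots,2q^2$, a
\emph{movable cell} $B_\ell$, an \emph{anchor cell} $A_\ell$, and a sign
$s_\ell\in\{-1,1\}$. The cells come from a family of disjoint sets of common
mass $m$. The movable cells are distinct from one another and from all
anchors, and each anchor is used at most $4q$ times. Define
$L_\ell(f)=s_\ell\ip{\bone_{B_\ell}-\bone_{A_\ell}}{f}/m$. We require:
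\begin{enumerate}
\item[(F1)] $L_\ell(f)\ge0$ for all $f\in\cC$, and $L_\ell(b)=1$;
\item[(F2)] $b+\sum_\ell t_\ell\bone_{B_\ell}\in\cC$ whenever all $|t_\ell|\le1$.
\end{enumerate}

\begin{lemma}\label{lem:frame}
There are universal constants $C_1,c_1,c_2>0$ with the following property.
Suppose that $n\ge2$, that a frame of order $q\ge24$ exists, and that
\begin{equation}\label{eq:a}
a:=\sqrt{\frac{C_1}{mnq}}\ \le\ \frac{c_1}{\max\{\|b\|_\infty+2,\ \log q\}}.
\end{equation}
Then some finite set $\cA$ is detectable with $n$ units, while every valid
correction procedure with $N\le c_2nq/\log q$ units reports with probability
at most $1/4$ on average over $\cA$. Hence $N(n)\ge c_2nq/\log q$.
\end{lemma}
\begin{proof}
\emph{The alternatives.} List the indices $\ell$ so that those with a common
anchor are consecutive. Write the first $q^2$ into a $q\times q$ array row by
row, and the others into a second array column by column. Denote the two
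entries in position $j$ by $j1$ and $j2$. An anchor occupies at most five rows
of the first array and five columns of the second. Thus, at most $25$
positions have both the same first anchor and the same second anchor as a
given position. For $\xi\in[-1,1]^{q^2}$, define
\[
\tau_\xi=a\Big\{b+2\sum_j\xi_j\,(s_{j1}\bone_{B_{j1}}-s_{j2}\bone_{B_{j2}})\Big\},
\]
and let $\cA=\{\tau_\xi:\xi\in\{-1,1\}^{q^2}\}$. With $c_1\le1/2$, these
functions lie in $\Theta$. They satisfy $L_{j1}(\tau_\xi)=a(1+2\xi_j)$ and
$L_{j2}(\tau_\xi)=a(1-2\xi_j)$.

\emph{Detection.} Let $\theta$ be the vector of cell averages of $\tau$. Write
$L_{j1}(\tau)=\alpha_j^\top\theta$ and $L_{j2}(\tau)=\beta_j^\top\theta$, and put
$\Lambda=\sum_j\alpha_j\beta_j^\top$. Then $\theta^\top\Lambda\theta\ge0$ on
$\cC$ by (F1), whereas $\theta^\top\Lambda\theta=-3a^2q^2$ on $\cA$.

Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. We
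have $|\alpha_j|^2=2$. For $j\ne j'$, $|\alpha_j^\top\alpha_{j'}|$ is one if the
anchors agree and zero otherwise. The same holds for the $\beta_j$. Hence
\begin{equation}\label{eq:norms}
\|\Lambda\|_F^2=\sum_{j,j'}(\alpha_j^\top\alpha_{j'})(\beta_j^\top\beta_{j'})\le28q^2,
\qquad
|\Lambda\theta|^2,\ |\Lambda^\top\theta|^2\le9a^2q^2(4q+1)\ \text{ on }\cA .
\end{equation}
On each of two disjoint subsamples of size $n'=\lfloor n/2\rfloor$, estimate
the average on a cell $E$ by $(n'm)^{-1}\sum_iD_i\bone\{U_i\in E\}$. The
estimators $\hat\theta_1$ and $\hat\theta_2$ are independent and unbiased. As
the cells are disjoint, their covariance matrices have operator norm at most
$\sigma^2=1/(n'm)$. Define $Q=\hat\theta_1^\top\Lambda\hat\theta_2$ and
\[
S=\sigma|\Lambda\theta|+\sigma|\Lambda^\top\theta|+\sigma^2\|\Lambda\|_F,\qquad
\hat S=\sigma|\Lambda\hat\theta_2|+\sigma|\Lambda^\top\hat\theta_1|+\sigma^2\|\Lambda\|_F .
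\]
Expanding around $\theta$ gives $\E(Q-\theta^\top\Lambda\theta)^2\le S^2$ and
$\E(\hat S-S)^2\le4\sigma^4\|\Lambda\|_F^2$. At every $\tau$, with probability
at least $0.98$, we therefore have $|Q-\theta^\top\Lambda\theta|\le10S$ and
$|\hat S-S|\le20\sigma^2\|\Lambda\|_F$. The latter implies
$S/21\le\hat S\le21S$.

Reject when $Q<-210\hat S$. On the event above, this test does not reject if
$\tau\in\cC$, and it rejects at $\tau\in\cA$ if $3a^2q^2>4420S$. By
Equation~\eqref{eq:norms} and $\sigma^2\le3a^2q/C_1$, we have on $\cA$
\[
S\le14\sigma aq^{3/2}+6\sigma^2q\le a^2q^2\big(14\sqrt{3/C_1}+18/C_1\big).
\]
A large universal $C_1$ thus makes $\cA$ detectable.

\emph{Correction.} Draw $\xi$ uniformly from $\{-1,1\}^{q^2}$ and observe $N$
units. The likelihood factorizes over $j$. The posterior log odds
$\lambda_j$ of $\xi_j$ is a sum of $N$ log likelihood ratios, which are i.i.d.\
given $\xi$. Each vanishes unless $U_i\in B_{j1}\cup B_{j2}$, where flipping
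$\xi_j$ changes $\tau_\xi$ by $4a$. Each term is therefore at most $8a$ in
absolute value and has second moment at most $128ma^2$. Its mean is at most
$43ma^2$ in absolute value, by Equation~\eqref{eq:tv}.

Our conditions give $Nma^2\le C_1c_2/\log q$ and $a\le c_1/\log q$. For small
$c_1$ and $c_2$, Bernstein's inequality yields
$\Pr(|\lambda_j|>0.1)\le2q^{-3}$. The event
$\Omega=\{\max_j|\lambda_j|\le0.1\}$ thus has probability at least $1-2/q$. On
$\Omega$, every $\xi_j$ has posterior mean $\tanh(\lambda_j/2)\in[-0.05,0.05]$.

Suppose that $\Omega$ occurs and $w\in\cW$ is reported. Write
$\ip{w}{\tau_\xi}=\gamma_0+\sum_j\gamma_j\xi_j$. By (F2), $\tau_\xi\in\cC$ for all
$\xi\in[-1/2,1/2]^{q^2}$, so $\gamma_0\le-\frac12\sum_j|\gamma_j|$. The report can
be true only if some $\gamma_j\ne0$ and
\[
\Xi:=\frac{\sum_j\gamma_j\xi_j}{\sum_j|\gamma_j|}>\frac12 .
\]
The variable $1+\Xi$ is nonnegative and has posterior mean at most $1.05$. By
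Markov's inequality, the report is false with posterior probability at least
$1-1.05/1.5=0.3$. Validity now gives $0.3\Pr(\text{report},\Omega)\le0.05$, and
hence $\Pr(\text{report})\le1/6+2/q\le1/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:chain}}\label{app:chain}

For the upper bound, take $N_0=\lceil n\sqrt\kappa\rceil$. If $\kappa=K$,
Lemma~\ref{lem:start}(i) gives $n^2e(N_0)\le Cn\sqrt K$. If $\kappa=n^{2/5}$,
Lemma~\ref{lem:start}(ii) gives $n^2e(N_0)\le Cn^{6/5}$. Now apply
Equation~\eqref{eq:budget}.

For the lower bound, let $q=\lfloor c_0\sqrt\kappa\rfloor$ for a small universal
$c_0\le1/2$. If $q<24$, then $\kappa$ lies between two and a constant. In that
case, apply Lemma~\ref{lem:trivial} with $w$ equal to $1$ on the lower half of
$\cU$, $-1$ on the upper half, and $0$ on the middle group if $K$ is odd.

Otherwise, since $4q^2\le K$, we can cut an initial segment of $\cU$ into
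consecutive cells $E_0,\ldots,E_{4q^2-1}$ of common mass $m\ge1/(8q^2)$. Let
$b=i$ on $E_i$ and $b=4q^2$ on the rest of $\cU$. Take the odd cells as movable,
each with the preceding cell as its anchor and with sign $+1$. Conditions
(F1) and (F2) hold. Moreover, $q^5\le c_0^5n$, so
\[
a^2(\|b\|_\infty+2)^2\le Cq^5/n\le Cc_0^5 .
\]
As $\log q\le\|b\|_\infty$, Equation~\eqref{eq:a} holds when $c_0$ is small.
Lemma~\ref{lem:frame} gives $N(n)\ge cn\sqrt\kappa/\log\kappa$. \qed

\section{Proof of Theorem~\ref{thm:poset}}\label{app:poset}

\subsection{The Upper Bound}

Let $\phi$ detect $\cA$ with $n$ units, and fix $\tau\in\cA$. We learn a
contrast in $\cW$ with margin at least $c/\sqrt{n\rho}$. Equation~\eqref{eq:valid}
then certifies it with $O(n\rho)$ units and ensures validity.

Let $S$ be a deleted set in the definition of $\rho$. Let $I$ be the set of
remaining groups that are isolated after the deletion, and put
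$V=\cU\setminus I$. Then $|S|\le\rho$ and $|V|\le2\rho^2$, and a member of $I$
is comparable only with members of $S$. If $\mu(I)<1/2$, then $K\le4\rho^2$, and
the result follows from Equation~\eqref{eq:budget} and
Lemma~\ref{lem:start}(i) with $N_0=n\rho$. Assume therefore that $\mu(I)\ge1/2$.

\emph{Step 1: screening single comparisons.} Put $\epsilon=1/(200\sqrt n)$ and
$\delta=\epsilon\sqrt{K/\rho}\le1$. Let $\tilde\tau_k$ be the sample mean of
$KD_i\bone\{U_i=k\}$. By Bernstein's inequality,
$O(K\delta^{-2}\log K)=O(n\rho\log K)$ units give
$\|\tilde\tau-\tau\|_\infty\le\delta$ with probability at least $0.99$. Condition
on such a $\tilde\tau$. If $\tilde\tau_j-\tilde\tau_k>3\delta$ for some $j\prec k$,
use $w=\bone_{\{j\}}-\bone_{\{k\}}$, whose margin is at least
$\delta/\sqrt{2K}=\epsilon/\sqrt{2\rho}$. Otherwise,
\begin{equation}\label{eq:screen}
\tilde\tau_j\le\tilde\tau_k+3\delta\qquad\text{whenever }j\prec k .
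\end{equation}

\emph{Step 2: a smaller hypothesis.} Let $\cK$ be the cone of functions that
vanish on $I$ and respect the order on $V$, and let $\cH=\cK\cap\Theta$. This
cone meets the condition in Theorem~\ref{thm:reduce}(b). Replacing $D_i$ by a
fair sign whenever $U_i\in I$ produces data from $P_{\tau\bone_V}$. We now build,
for each $h\in\cH$, a test of $h$ against $\tau\bone_V$ that uses $n'=300000\,n$
units.

For a function $f$ and $k\in V$, define
\[
h[f]_k=\min\Big\{\max\Big(h_k,\ \max_{j\in I,\,j\prec k}f_j\Big),\
\min_{j\in I,\,j\succ k}f_j\Big\},
\]
where empty maxima and minima are $-\infty$ and $+\infty$. Set $h[f]=0$ on $I$.
Both index sets are empty when $k\notin S$. At least one is always empty,
because members of $I$ are mutually incomparable. The three quantities being
combined are each nondecreasing in $k$. It follows that
$h[\tau]+\tau\bone_I\in\cC\cap\Theta$. Also,
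$\|h[\tau]-h[\tilde\tau]\|\le\delta\sqrt{\rho/K}=\epsilon$. The function
$g=h[\tilde\tau]-h$ is known and is supported on $S$.

Suppose first that $\|g\|>8\epsilon$. If $g_k>0$, then
$h[\tilde\tau]_k=\tilde\tau_j$ for some $j\prec k$, so
$\tau_k-h[\tilde\tau]_k\ge-4\delta$ by Equation~\eqref{eq:screen}. Likewise,
$g_k<0$ implies $\tau_k-h[\tilde\tau]_k\le4\delta$. The Cauchy--Schwarz
inequality gives
\[
\ip{g}{\tau\bone_V-h}\ \ge\ \|g\|^2-4\epsilon\|g\|\ >\ 4\epsilon\|g\|\ >\
10\|g\|/\sqrt{n'} .
\]
Let $\phi_h$ reject when $\hat\theta(g)-\ip{g}{h}>5\|g\|/\sqrt{n'}$. By
Equation~\eqref{eq:valid}, both of its error probabilities are at most $0.04$.

Suppose next that $\|g\|\le8\epsilon$, so that $\|h[\tau]-h\|\le9\epsilon$. Let
$\omega$ consist of $n$ independent draws from $P_\tau(\cdot\mid U\in I)$. The
test $\phi_h$ takes its first $n$ observations, replaces each one with
$U_i\in I$ by the $i$th entry of $\omega$, and applies $\phi$. At $\tau\bone_V$,
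the input to $\phi$ has law $P_\tau^n$, so the power is at least $0.8$. At $h$,
the input has law $P_{h+\tau\bone_I}^n$. By Equation~\eqref{eq:tv}, the rejection
probability is then at most $0.05+9\epsilon\sqrt n\le0.1$.

\emph{Step 3: learning the contrast.} By Lemma~\ref{lem:start}(i), $n\rho$
units give a starting value in $\cH$ with excess risk at most $C\rho/n$
relative to $\tau\bone_V$. Theorem~\ref{thm:reduce}(b) therefore applies with
$R=O(\rho)$ batches of size $n'$. The $nR$ draws needed for $\omega$ are taken
from $4nR$ further units. These contain enough members of $I$ with
probability at least $0.99$, because $\mu(I)\ge1/2$.

We obtain a $w\ne0$ that has nonpositive inner product with every member of
$\cK$ and satisfies $\ip{w}{\tau\bone_V}\ge\|w\|/(28\sqrt{n'})$. Since
$f\bone_V\in\cK$ for all $f\in\cC$, the contrast $w\bone_V$ lies in $\cW$. Its
margin at $\tau$ is at least $1/(28\sqrt{n'})$. The whole procedure uses
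$O(n\rho\log K)$ units and fails with probability at most $0.01+0.01+0.09<0.2$.

\subsection{The Lower Bound}

Lemma~\ref{lem:trivial}, with $w=\bone_{\{j\}}-\bone_{\{k\}}$ for some $j\prec k$,
gives $N(n)\ge cn$. We may thus assume that $\rho/(\log K)^{3/2}$ exceeds a
large constant. Put $r=\rho-1$ and $J=\lceil\log_2K\rceil$. We will find a frame
whose cells are single groups, with $\|b\|_\infty\le K+1$ and
$q\ge\lfloor r/\sqrt{8J}\rfloor\ge24$. Then $m=1/K$, Equation~\eqref{eq:a} holds
for $n\ge CK^3$, and Lemma~\ref{lem:frame} gives the claim.

Number the groups so that $j\prec k$ implies $j<k$. At stage $t=1,\ldots,J$,
divide the list into consecutive blocks of length $2^t$, the last possibly
shorter. Within each block, match comparable pairs of unmatched groups until
none remain. The unmatched groups of a block then form an antichain, that is,
a set of mutually incomparable groups. Consequently, a pair matched at stage
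$t$ has its lower member in the first sub-block of length $2^{t-1}$ and its
upper member in the second. The upper members matched at stage $t$ within one
block also form an antichain. Let $\cM$ be the set of all matched groups, and
let $I$ be its complement, which is an antichain.

\emph{Case 1: $|\cM|\ge r^2/2$.} Some stage creates at least $r^2/(4J)$ pairs.
Keep $2q^2$ of them, where $q=\lfloor r/\sqrt{8J}\rfloor$. Use their upper
members as movable cells and their lower members as anchors, with sign $+1$.
In block $i=0,1,\ldots$ of that stage, set $b=2i+1$ on the movable groups. Set
$b=2i+2$ on the groups strictly above a movable group of the same block, and
$b=2i$ on the rest. The anchors of block $i$ lie in its first sub-block and
receive the value $2i$, which gives (F1). After any perturbation allowed in
(F2), the movable groups of block $i$ have values in $[2i,2i+2]$. They form an
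antichain, so the order is respected within and between blocks.

\emph{Case 2: $|\cM|<r^2/2$.} Run $r$ rounds. In each round, every member of
$\cM$ in turn claims one unclaimed comparable member of $I$, if there is one.
Let $S$ be the set of those that succeed in the last round, and hence in every
round. If $|S|>r$, more than $r^2$ groups are claimed. If $|S|\le r$, the
minimality of $\rho$ implies that deleting $S$ leaves more than $r^2$ groups
that are not isolated. An unclaimed member of $I$ is comparable only with
members of $S$, so each of these groups is claimed or lies in $\cM$. In both
situations, at least $r^2/2$ groups are claimed.

Let $q=\lfloor r/2\rfloor$. Use $2q^2$ claimed groups as movable cells and their
claimants as anchors. Each anchor is used at most $r\le4q$ times. Set $b=0$ on
$I$, $b=1$ on the groups strictly above some member of $I$, and $b=-1$
elsewhere. Since $I$ is an antichain, (F2) holds. For the same reason, an
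anchor has $b=1$ if it lies above its movable group and $b=-1$ if it lies
below. Taking $s_\ell$ to be minus the value of $b$ on $A_\ell$ gives (F1). \qed

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

For the upper bound, take $N_0=\lceil n^{2p/(p+1)}\rceil$.
Lemma~\ref{lem:start}(iii) gives $n^2e(N_0)\le C_pn^{2p/(p+1)}\log n$, and
Equation~\eqref{eq:budget} applies.

For the lower bound, divide $(0,1]^p$ into half-open cubes of mass $m=k^{-p}$,
indexed by $\{1,\ldots,k\}^p$. Call the sum of its indices the layer of a cube.
Some layer $t$ contains at least $(k-1)k^{p-1}/(pk)\ge k^{p-1}/(2p)$ cubes whose
first index is below $k$. Let $q=\lfloor\{k^{p-1}/(4p)\}^{1/2}\rfloor$ and use
$2q^2$ of these cubes as anchors. The movable cell of an anchor is obtained by
raising its first index by one, and has sign $+1$. Let $b$ equal $0$ on layers
up to $t$, $1$ on layer $t+1$, and $2$ on higher layers. Condition (F1) holds by
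translation. Condition (F2) holds because points in distinct cubes of one
layer are incomparable.

Here $a^2\le C_pk^{(p+1)/2}/n$. Choose
$k=\lfloor\{c_p'\,n/(\log n)^2\}^{2/(p+1)}\rfloor$ with $c_p'$ small. For large
$n$, we have $24\le q\le n$, and Equation~\eqref{eq:a} holds.
Lemma~\ref{lem:frame} yields
\[
N(n)\ \ge\ c_p\,\frac{n}{\log n}\left\{\frac{n}{(\log n)^2}\right\}^{(p-1)/(p+1)}
\ \ge\ c_p\,\frac{n^{2p/(p+1)}}{(\log n)^3}.
\]
\qed

\end{document}
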